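\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}

\title{Two Batches of Probes Capture the Value of Information\\ in User-Centric Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In user-centric selection with probing, a decision maker probes at most $B$ arms and then assigns $K$ plays to $M$ arms, probed or not. Known guarantees concern the total reward, and can often be met without probing at all. We approximate the \emph{value of information}, the gain over the best uninformed assignment. This objective is neither submodular nor subadditive. For independent arms with at most $d$ units of resource and arbitrary known moving costs, we give a polynomial-time policy that makes $B$ probes in two batches and obtains an $\Omega(1/d)$ fraction of the gain of the best fully adaptive policy. With $O(d\log(1/\varepsilon))$ batches of $B$ probes it obtains a $1-\varepsilon$ fraction. The same bounds hold, with $d=1$, for choosing a basis of any matroid. One batch can require $\Omega(B^2)$ probes, and under the Small-Set Expansion Hypothesis the factor $d$ is optimal up to $O(\log d)$. If each arm--play pair has its own independent reward, no fixed number of batches suffices. For unknown distributions, $O(dB\log T)$ probes per time slot give $O(\sqrt T)$ regret against the exact $B$-probe optimum in polynomial time.
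\end{abstract}

\section{Introduction}

User-centric selection \cite{chenxie} is a multi-play bandit model in which each arm has a random amount of resource, several plays may share an arm, and a play pays a cost to move to an arm. In ridesharing, the arms are pickup locations, the plays are drivers and the resources are requests.

Xu et al.\ \cite{xu} added a probing stage, with the aim of quantifying what information is worth and what it costs. In their Probing-augmented User-Centric Selection (PUCS) framework, the platform observes a few arms before it assigns the plays. They give a greedy algorithm that earns a fraction $\zeta=(e-1)/(2e-1)\approx0.387$ of the optimal total reward.

A ratio for the total reward says little about where to probe, because unprobed arms remain usable. Suppose that $K\le M$ and that rewards lie in $[0,1]$ with means at least $0.39$. Then never probing is already a $\zeta$-approximation. Any other ratio below one has the same defect on instances where probing adds a small enough percentage. The quantity that probing controls is the \emph{gain} over the best uninformed assignment, classically called the value of information \cite{howard}.

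The gain is harder to optimize because probes can be complements. Learning that a usually busy location is quiet may change no decision. The same is true of learning that a usually quiet location is busy. Together, the two observations move a driver. Thus every single probe can be worthless although a pair is valuable, and a greedy rule has nothing to follow.

In this work we show that one round of feedback overcomes this complementarity. We split the arms into those that may lose a play and those that may win one. Favorable observations on the same side are substitutes, and those on opposite sides are complements. Our main structural result is that \emph{the value of the best batch on one side is, up to a constant factor, a submodular function of what has been observed on the other}. Both batches can then be chosen greedily.

\paragraph{Contributions.} Let $d=D_{\max}$ bound the resource of an arm, and let $\Delta_B$ be the largest gain of any adaptive policy with $B$ probes.
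\begin{itemize}
\item Two batches with $B$ probes in total obtain gain $\Omega(\Delta_B/d)$ in polynomial time (Theorem~\ref{thm:main}). Repetition gives $(1-\varepsilon)\Delta_B$ with $O(dB\log(1/\varepsilon))$ probes (Theorem~\ref{thm:amp}). The results extend to all matroids, including top-$k$ selection and minimum spanning trees (Corollary~\ref{cor:matroid}).
\item The number of batches is optimal (Theorem~\ref{thm:one}). Under the Small-Set Expansion Hypothesis, so is the dependence on $d$, up to a logarithm (Theorem~\ref{thm:sse}).
\item Our algorithms assume that uncertainty is attached to arms, as in \cite{chenxie}. Xu et al.\ instead draw an independent reward for every arm--play pair. In that model we prove that no fixed number of batches obtains a constant fraction of $\Delta_B$, even for $d=1$ (Theorem~\ref{thm:pair}).
\item Online, a factor $O(d\log T)$ more probes replaces approximation regret by regret against the exact adaptive optimum (Theorem~\ref{thm:online}).
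\end{itemize}

\section{Related Work}

The value of information has long been known to lack diminishing returns \cite{radner,frazier}. Krause and Guestrin \cite{krause} show that it is not submodular and study its complexity in graphical models. Chen and Waggoner \cite{waggoner} obtain approximations when signals are substitutes, and hardness in general. The submodular surrogates of \cite{surrogates} address the cost of reaching a good decision, rather than the gain under a budget. Berker et al.\ \cite{berker} study a different quantity, the worst-case ratio between two given information structures. We know of no earlier constant-factor approximation of the budgeted gain for general matroids or for unit-resource assignment.

Work on stochastic probing mostly approximates the total value. This includes budgeted learning \cite{guha}, stochastic and adaptive submodular maximization \cite{asadpour,golovin}, search with optional inspection \cite{beyhaghi}, and PUCS \cite{xu}, which is the closest work. For monotone submodular objectives, one batch is within a factor of two of any adaptive policy \cite{bradac}. For the gain, this gap is unbounded. Extra probes have been used for minimization problems in which only probed elements can be selected \cite{goel,wang}.

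We use several existing tools. The pattern of substitutes and complements in assignment problems (Lemma~\ref{lem:g}) goes back to Shapley \cite{shapley}; see also \cite{murota}. Relaxing a probing budget to hold in expectation is standard \cite{guha,asadpour}. Topkis \cite{topkis} showed that partial minimization preserves submodularity. Lemma~\ref{lem:dec} is a two-sided version of the independent-copy argument of Bradac, Singla and Zuzic \cite{bradac}, and Lemma~\ref{lem:greedy} adapts the greedy analysis of \cite{nemhauser}. The main new step is Lemma~\ref{lem:h}, which makes the relaxed second batch a submodular objective for the first.

\section{The Framework}

\subsection{Arm, Play, and Resource Model}

There are $M$ arms and $K$ plays. Arm $m$ has a random concave \emph{return function} $\varphi_m:\{0,\dots,d\}\to\R$ with $\varphi_m(0)=0$ and mean $\bar\varphi_m$. These functions are independent across arms, and each has an explicitly listed finite support. The main example is
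\[
\varphi_m(n)=X_m\min\{n,D_m\},
\]
where $X_m\ge0$ is the fare and $D_m\le d$ is the number of requests. The two may be correlated, and a random congestion cost per driver may be subtracted.

Sending play $k$ to arm $m$ has a known cost $c_{m,k}\in[0,\infty]$, where $\infty$ forbids the pair. An assignment $C=(C_m)_m$ consists of disjoint sets of plays, with \emph{loads} $|C_m|\le d$. Put
\[
\val(C;\varphi)=\sum_m\Big(\varphi_m(|C_m|)-\sum_{k\in C_m}c_{m,k}\Big),
\qquad \opt(\varphi)=\max_C\val(C;\varphi).
\]
To represent idling, each play has a private dummy arm with zero return and zero cost. We may therefore assume that every play is assigned.

We call the model of \cite{xu} \emph{pair-specific}. It has no moving costs, and play $k$ earns a reward $R_{m,k}$ when it gets one of the $D_m$ units of arm $m$. All these variables are independent, and probing $m$ reveals $D_m$ and every $R_{m,k}$. We use this model only in the lower bounds, with deterministic $D_m$.

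\subsection{Probing Model}

Probing arm $m$ reveals $\varphi_m$. A single noisy signal per arm is also covered, by taking $\varphi_m$ to be the conditional expected return. A policy probes arms one at a time, and may use randomness and all earlier observations. A \emph{batch} is a set of probes chosen together, before any of them is observed. A probe of a deterministic arm is skipped.

Let $S$ be the random set probed by a policy $\pi$. We will often use that the event $m\in S$ is independent of $\varphi_m$. Put $\varphi^\pi_m=\varphi_m$ for $m\in S$, and $\varphi^\pi_m=\bar\varphi_m$ otherwise. Given the observations, unprobed arms keep their prior laws. The best final assignment therefore has expected payoff
\[
f(\pi)=\E\,\opt(\varphi^\pi).
\]

\subsection{Objective and Regret}

Without probing, the optimal payoff is $f(\emptyset)=\opt(\bar\varphi)$. Define
\[
G(\pi)=f(\pi)-f(\emptyset),\qquad
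\Delta_B=\max\{G(\pi):\pi\text{ always makes at most }B\text{ probes}\}.
\]
We account for the cost of probing through the number of probes. Under the nondecreasing overhead function $\alpha$ of \cite{xu}, a policy with at most $N$ probes has net reward at least $(1-\alpha(N))(f(\emptyset)+G(\pi))$.

In the online setting, the return functions are redrawn independently in each of $T$ time slots, from unknown distributions. The regret is $T(f(\emptyset)+\Delta_B)$ minus the learner's expected total payoff. It contains no approximation factor.

\section{The Offline Setting}

Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum, $z^+=z\vee0$, and $\one_i$ for a unit vector. The vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere. A function $F$ of a real vector is \emph{submodular} if $F(z\vee z')+F(z\wedge z')\le F(z)+F(z')$.

\subsection{Two-Batch Greedy Probing}

Fix an optimal assignment $C^\circ$ for $\bar\varphi$, with loads $n_m$. Split the arms into sides $L$ and $W$. An arm with $n_m=d$ goes to $L$, an arm with $n_m=0$ goes to $W$, and every other arm chooses a side by an independent fair coin.

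For an assignment $C$, let $\tau_m(C)=n_m-|C_m|$. Call $C$ \emph{simple} if $\tau_i(C)\in\{0,1\}$ for all $i\in L$ and $\tau_j(C)\in\{-1,0\}$ for all $j\in W$. So arms in $L$ may lose one play and arms in $W$ may win one. For comparing simple assignments, a probe reveals only one relevant number. With $\psi_m=\varphi_m-\bar\varphi_m$, this number is
\[
U_i=\psi_i(n_i-1)-\psi_i(n_i)\quad(i\in L),\qquad
V_j=\psi_j(n_j+1)-\psi_j(n_j)\quad(j\in W).
\]
These variables are independent and have mean zero. For $u\in\R^L$ and $v\in\R^W$, define
\begin{equation}\label{eq:g}
g(u,v)=\max_{C\text{ simple}}\big\{\val(C;\bar\varphi)-\val(C^\circ;\bar\varphi)+\langle(u,-v),\tau(C)\rangle\big\}.
\end{equation}

We score an outcome $u$ of a first batch in $L$ by what a second batch in $W$ could make of it. The exact score is a maximum of submodular functions, which need not be submodular. We use instead
\begin{equation}\label{eq:h}
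h(u)=\min_{q\in\R_+^W,\ \lambda\ge0}\Big\{g(u,q)+B\lambda+\sum_{j\in W}\big(\rho_j(q_j)-\lambda\big)^+\Big\},
\qquad \rho_j(x)=\E(V_j-x)^+ .
\end{equation}
Here $q_j$ is a threshold for arm $j$ and $\lambda$ is the price of a probe. Define $\tilde h(v)$ in the same way with the two sides exchanged.

For a function $F$ and a random vector $Z$, the routine $\textsc{Greedy}(F,Z,b)$ starts from $S=\emptyset$. It repeatedly adds the coordinate that most increases $\E F(Z_S^+)$, until $|S|=b$ or no coordinate remains.

\begin{algorithm}[h]
\caption{Two-Batch Greedy Probing, with batch size $b\le B$}\label{alg}
\begin{algorithmic}[1]
\State Compute $C^\circ$ and draw the split $(L,W)$.
\State With probability $1/2$, exchange the roles of $(L,U,h)$ and $(W,V,\tilde h)$ below.
\State Probe $S_1=\textsc{Greedy}(h,U,b)$, and let $u$ be the observed value of $U_{S_1}$.
\State Probe $S_2=\textsc{Greedy}(g(u,\cdot),V,b)$.
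\State Output an optimal assignment given all observations.
\end{algorithmic}
\end{algorithm}

The analysis uses five lemmas, which are proved in the appendix. The first reduces the gain to $g$. In the next three, the split is fixed.

\begin{lemma}\label{lem:red}
For every split and every policy $\pi$ with probed set $S$, we have $G(\pi)\ge\E g(U_S,V_S)$. If the split is drawn independently of $\pi$, then also $G(\pi)\le4d\,\E g(U_S,V_S)$, where the expectation includes the split.
\end{lemma}

\begin{lemma}\label{lem:g}
The function $g$ is nonnegative, nondecreasing and convex, and $g(0,0)=0$. It is $1$-Lipschitz in each coordinate. The map $(u,w)\mapsto g(u,-w)$ is submodular.
\end{lemma}

Thus the increase of $g$ in one coordinate is nonincreasing in the other coordinates of the same side, and nondecreasing in those of the opposite side. Negating all arguments preserves submodularity, so these properties are symmetric in the two sides.

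Call a nonnegative random vector $Y$ \emph{admissible} for $Z$ if there are $y_i\in[0,1]$ with $\sum_iy_i\le B$ and
\[
\PP[Y_i=s]\le y_i\,\PP[Z_i=s]\qquad\text{for all $i$ and all $s>0$}.
\]
The coordinates of $Y$ may be dependent. All random vectors here have finite support.

\begin{lemma}\label{lem:h}
The function $h$ has the following properties, and so does $\tilde h$ with the sides exchanged.
\begin{enumerate}
\item[(a)] It is nonnegative, nondecreasing, convex and submodular.
\item[(b)] $\E g(u,V_A^+)\le h(u)$ for every $u$ and every $A\subseteq W$ with $|A|\le B$.
\item[(c)] For every $u$, some $Y$ admissible for $V$ satisfies $h(u)\le\E g(u,Y)$. Moreover, $h(u)$ is the value of a linear program of polynomial size.
\end{enumerate}
\end{lemma}

An adaptive policy may alternate between the sides many times. The next lemma bounds it by two terms, in each of which one side is observed first.

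\begin{lemma}\label{lem:dec}
Let $S$ be the set probed by a policy with at most $B$ probes. Let $(U',V')$ be a copy of $(U,V)$ that is independent of everything else. Put $\bar U=U_S^+\vee(U'_S)^+$ and $\bar V=V_S^+\vee(V'_S)^+$. Then
\[
\E g(U_S,V_S)\le2\,\E h(\bar U)+2\,\E\tilde h(\bar V).
\]
\end{lemma}

\begin{lemma}\label{lem:greedy}
Let $F$ be nonnegative, nondecreasing, convex and submodular, and let $Z$ have independent coordinates with mean zero. Let $S=\textsc{Greedy}(F,Z,b)$ and $r=B/b\ge1$. If $Y^1,\dots,Y^\ell$ are admissible for $Z$, with any joint law, then
\[
\E F(Y^1\vee\dots\vee Y^\ell)\le(2+\ell r)\,\E F(Z_S).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $1\le b\le B$ and $r=B/b$. Algorithm~\ref{alg} has a randomized polynomial-time implementation with gain at least
\[
\frac{\Delta_B}{33\,d\,(1+r)(2+r)}.
\]
In particular, for $B\ge2$, two batches with at most $B$ probes in total obtain gain $\Delta_B/(660d)$.
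\end{theorem}

\begin{proof}
Assume first that \textsc{Greedy} computes expectations exactly. Let $S$ be the set probed by an optimal policy. Let $S_1,S_2$ be the batches of the algorithm when line 2 makes no exchange, and $\tilde S_1,\tilde S_2$ the batches when it does. Then
\begin{align*}
\Delta_B&\le4d\,\E g(U_S,V_S)\\
&\le8d\,\E\big[h(\bar U)+\tilde h(\bar V)\big]\\
&\le8d(2+2r)\,\E\big[h(U_{S_1})+\tilde h(V_{\tilde S_1})\big]\\
&\le8d(2+2r)(2+r)\,\E\big[g(U_{S_1},V_{S_2})+g(U_{\tilde S_2},V_{\tilde S_1})\big]\\
&\le32d(1+r)(2+r)\,G(\text{Algorithm~\ref{alg}}).
\end{align*}
The first two inequalities are Lemmas~\ref{lem:red} and~\ref{lem:dec}. The third uses Lemma~\ref{lem:h}(a) and Lemma~\ref{lem:greedy} with $\ell=2$, since $U_S^+$ and $(U'_S)^+$ are admissible with $y_i=\PP[i\in S]$, and likewise on $W$. For the fourth, condition on the first batch and its outcome. Then apply Lemma~\ref{lem:h}(c), followed by Lemma~\ref{lem:greedy} with $\ell=1$, whose hypotheses hold by Lemma~\ref{lem:g}. The fifth follows from Lemma~\ref{lem:red} and the coin in line 2.

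Section~\ref{sec:time} shows that sampling loses a factor of at most $33/32$. For the last claim take $b=\lfloor B/2\rfloor$, so that $r\le3$.
\end{proof}

For $B=1$, the best probe is found by enumeration. We have not optimized the constants. Unlike a guarantee for the total reward, any guarantee for the gain can be amplified by repetition.

\begin{theorem}\label{thm:amp}
For $\varepsilon\in(0,1)$, there is a polynomial-time policy with gain at least $(1-\varepsilon)\Delta_B$ that uses $2\lceil200d\ln(1/\varepsilon)\rceil$ batches of at most $B$ probes each.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg} repeatedly with $b=B$, postponing the assignment. After each run, make every probed arm deterministic at its observed return function. Conditional on the history, this is again an instance of our model. Let $P_t$ be its payoff without further probing after $t$ runs, and let $\Delta^{(t)}$ be its optimal gain with $B$ probes.

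An optimal policy for the original instance can be simulated after run $t$. It reads off the arms that are already known and probes at most $B$ new ones. Its assignment has expected payoff $f^*=f(\emptyset)+\Delta_B$. Hence $\E[P_t+\Delta^{(t)}]\ge f^*$, and Theorem~\ref{thm:main} gives
\[
\E P_{t+1}-\E P_t\ge\frac{\E\Delta^{(t)}}{200d}\ge\frac{f^*-\E P_t}{200d}.
\]
Since $P_0=f(\emptyset)$, we get $f^*-\E P_t\le e^{-t/(200d)}\Delta_B$.
\end{proof}

\begin{corollary}\label{cor:matroid}
Let the elements of a matroid, given by an independence oracle, have independent real weights with explicit finite supports. After probing, we choose a basis of maximum conditional expected weight. For $B\ge2$, a polynomial-time policy with two batches and $B$ probes in total has gain at least $\Delta_B/165$. With $O(\log(1/\varepsilon))$ batches of $B$ probes, it has gain at least $(1-\varepsilon)\Delta_B$.
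\end{corollary}

Weights may be negative, so the corollary also covers minimum-cost bases.

\subsection{Time Complexity Analysis}\label{sec:time}

Evaluating $g$ is a transportation problem, and evaluating $h$ is a linear program. The first step of \textsc{Greedy} involves one random variable at a time, so its increase $\delta_1$ is computed exactly.

At a later step, estimate the increase for coordinate $i$ by sampling $Z_S$ and averaging exactly over $Z_i$. By submodularity, each sample lies in $[0,\delta_1]$. By Hoeffding's inequality, $O(B^2\eta^{-2}\log(BM/\eta))$ samples per estimate make all errors at most $\eta\delta_1/B$, with probability at least $1-\eta$. On this event, the proof of Lemma~\ref{lem:greedy} holds with $r+2\eta$ in place of $r$. Off this event we use $F\ge0$. For a small absolute constant $\eta$, the two calls together lose a factor of at most $33/32$. The running time is thus polynomial in the input length, however small $\Delta_B$ is.

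\subsection{Lower Bounds}

The first two bounds hold both in our model and in the pair-specific model. All three are proved in the appendix.

\begin{theorem}\label{thm:one}
For every even $B\ge4$, there is an instance with $d=1$ and $\Delta_B>1/8$ on which every single batch of $N$ probes has gain at most $(11N/B^2)\Delta_B$.
\end{theorem}

\begin{theorem}\label{thm:sse}
Assume the Small-Set Expansion Hypothesis \cite{rs} and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $C_0$ such that the following holds for all integers $d\ge100$ and $1\le\kappa\le d$. No polynomial-time adaptive policy with at most $\kappa B$ probes has gain at least
\[
C_0\,\frac{\kappa\ln d}{d}\,\Delta_B
\]
on all instances with $D_{\max}=d$. This remains true if $\Delta_B$ is replaced by the gain of the best single batch of $B$ probes.
\end{theorem}

Taking $\kappa=1$ shows that the ratio in Theorem~\ref{thm:main} is optimal up to $O(\log d)$. Obtaining half of $\Delta_B$ takes $\Omega(dB/\log d)$ probes, so the same is true of the budget in Theorem~\ref{thm:amp} for fixed $\varepsilon\le1/2$.

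\begin{theorem}\label{thm:pair}
For all $B,n\ge2$, there is a pair-specific instance with $d=1$ and $\Delta_B\ge\frac12(1-1/e)^B$ on which every policy with fewer than $B$ batches and at most $N$ probes has gain at most $N/(2n)$.
\end{theorem}

\section{The Online Setting}

\subsection{Parameters and Algorithm}

Assume that each $\varphi_m$ takes at most $\sigma$ values, and that the payoff of every permitted assignment lies in $[-K,K]$. The moving costs are known.

In each time slot the learner probes one arm for estimation, in cyclic order. In the first $M$ slots all plays stay idle. In slot $t>M$, the learner forms the empirical distribution of each arm from its first $\lfloor(t-1)/M\rfloor$ estimation samples. It runs the policy of Theorem~\ref{thm:amp} for the product of these distributions, with $\varepsilon=1/T$. If this policy observes a value outside the empirical support, all plays stay idle.

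\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:online}
For $T\ge2$, this learner uses polynomial time and $O(dB\log T)$ probes per slot. Its regret is at most $K(M+1)+4KM^{3/2}\sqrt{\sigma T}$.
\end{theorem}

\paragraph{Comparison with approximation regret.} The benchmark in \cite{xu} is a fraction $\zeta$ of the reward of the best single batch. Here it is the full payoff of the best adaptive policy. In exchange, the learner has a larger probing budget and uncertainty is attached to arms. We do not claim that this regret bound is tight.

\section{Conclusion}

When uncertainty is attached to arms, two batches of probes capture an $\Omega(1/D_{\max})$ fraction of the value of information, and repetition captures nearly all of it. For matroids the fraction is an absolute constant. The second batch is necessary, and under the Small-Set Expansion Hypothesis so is a nearly linear loss in $D_{\max}$. Our constants are large, and the best ones are unknown. It also remains open whether fully sequential policies can approximate the gain in the pair-specific model with bounded $D_{\max}$.

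\appendix
\section*{Appendix: Supplementary Material}

\paragraph{Overview.} Section~\ref{app:assign} proves the two lemmas about assignments. Section~\ref{app:off} completes the offline upper bounds. Section~\ref{app:low} proves the lower bounds, and Section~\ref{app:on} the regret bound.

\section{Comparing Assignments}\label{app:assign}

Given assignments $C$ and $C'$, form a directed multigraph on the arms. It has one arc for each play that moves, from its arm in $C$ to its arm in $C'$. The arcs decompose into cycles and paths, so that exactly $(|C_m|-|C'_m|)^+$ paths start at $m$ and exactly $(|C'_m|-|C_m|)^+$ paths end there.

To \emph{apply} a path or cycle to $C$ is to move its plays. Applying any subfamily gives an assignment whose loads lie between those of $C$ and $C'$. The changes in moving cost add up, because the paths and cycles involve different plays.

\begin{proof}[Proof of Lemma~\ref{lem:red}]
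Let $\Gamma=\opt(\varphi^\pi)-\val(C^\circ;\varphi^\pi)$. Since $\E\varphi^\pi_m=\bar\varphi_m$, we have $G(\pi)=\E\Gamma$. For simple $C$, the expression in \eqref{eq:g} at $(U_S,V_S)$ equals $\val(C;\varphi^\pi)-\val(C^\circ;\varphi^\pi)$. Hence $g(U_S,V_S)\le\Gamma$, which proves the first claim.

For the second, fix $S$ and $\varphi^\pi$, and decompose the change from $C^\circ$ to an optimal assignment for $\varphi^\pi$. For a path $P$, let $w(P)$ be the change in $\val(\cdot\,;\varphi^\pi)$ when $P$ alone is applied to $C^\circ$. A cycle preserves loads, so it cannot lower the moving cost, by the optimality of $C^\circ$. By concavity,
\[
\varphi^\pi_m(n_m\pm a)-\varphi^\pi_m(n_m)\le a\big(\varphi^\pi_m(n_m\pm1)-\varphi^\pi_m(n_m)\big)
\]
for each sign and each feasible integer $a\ge1$. Therefore $\Gamma\le\sum_Pw(P)$.

Regard each path with $w(P)>0$ as an edge from its first arm to its last. This gives a bipartite multigraph of maximum degree at most $d$. By K\"onig's edge-coloring theorem it is a union of $d$ matchings, and one of them has weight at least $\Gamma/d$.

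Apply those paths of this matching that start in $L$ and end in $W$. The resulting assignment is simple. The weights of the applied paths add up, because their endpoints are distinct. Each path of the matching is applied with probability at least $1/4$ over the split, since its first arm has $n_m>0$ and its last arm has $n_m<d$. So the mean of $g(U_S,V_S)$ over the split is at least $\Gamma/(4d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
The function $g$ is a maximum of affine functions with slopes in $\{0,1\}$. The assignment $C^\circ$ contributes the zero function, and it is optimal at $(0,0)$. This proves everything except submodularity.

On simple assignments each load takes at most two values, so $\sum_m\bar\varphi_m(|C_m|)$ is affine in $\tau(C)$. Up to a translation and an additive constant, the map in question is therefore
\[
\Phi(z)=\max_{C\text{ simple}}\{\langle z,\tau(C)\rangle-\mathrm{cost}(C)\}.
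\]
Fix $z,z'$, and put $J=\{m:z_m>z'_m\}$ and $a_m=|z_m-z'_m|$. Let $C$ be optimal at $z\vee z'$ and $C'$ at $z\wedge z'$, with vectors $\tau$ and $\tau'$. Decompose the change from $C$ to $C'$. Let $C^1$ result from applying to $C$ the paths that end outside $J$. Let $C^2$ result from applying to $C$ all the other paths and cycles.

Both assignments are simple. Their total moving cost equals that of $C$ and $C'$, and their vectors satisfy $\tau^1+\tau^2=\tau+\tau'$. A path lowers $\tau$ only at its last arm. Hence $\tau^1\ge\tau$ on $J$ and $\tau^2\ge\tau$ outside $J$, and
\begin{align*}
\langle z,\tau^1\rangle+\langle z',\tau^2\rangle
&=\langle z\wedge z',\tau+\tau'\rangle+\sum_{m\in J}a_m\tau^1_m+\sum_{m\notin J}a_m\tau^2_m\\
&\ge\langle z\vee z',\tau\rangle+\langle z\wedge z',\tau'\rangle .
\end{align*}
Subtracting the costs gives $\Phi(z)+\Phi(z')\ge\Phi(z\vee z')+\Phi(z\wedge z')$.
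\end{proof}

\section{Proofs for the Offline Case}\label{app:off}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
We begin with (c). Consider the following linear program. Its variables are a distribution $\xi$ on simple assignments, numbers $y_j\in[0,1]$ for $j\in W$, and a number $x_{j,s}\ge0$ for each positive value $s$ of $V_j$.
\begin{align}
\max\quad&\E_{C\sim\xi}\Big[\val(C;\bar\varphi)-\val(C^\circ;\bar\varphi)+\sum_{i\in L}u_i\tau_i(C)\Big]+\sum_{j,s}s\,x_{j,s}\notag\\
\text{s.t.}\quad&\sum_jy_j\le B,\qquad x_{j,s}\le y_j\,\PP[V_j=s],\notag\\
&\sum_sx_{j,s}\le\PP_{C\sim\xi}[\tau_j(C)=-1]\qquad(j\in W).\label{eq:couple}
\end{align}
The program is feasible and bounded. Give \eqref{eq:couple} the multipliers $q_j\ge0$. Maximizing the Lagrangian over $\xi$ gives $g(u,q)$. Maximizing it over $x$ and $y$ gives
\[
\max_y\sum_jy_j\rho_j(q_j)=\min_{\lambda\ge0}\Big\{B\lambda+\sum_j(\rho_j(q_j)-\lambda)^+\Big\}.
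\]
By strong duality the program has value $h(u)$, and the minimum in \eqref{eq:h} is attained. The program depends on $\xi$ only through its arm--play marginals. These range over a transportation polytope with integer bounds, which is integral. This gives a formulation of polynomial size.

Take an optimal solution and draw $C\sim\xi$. For each $j$ with $\tau_j(C)=-1$, set $Y_j=s$ with probability $x_{j,s}/\PP_\xi[\tau_j=-1]$. In all remaining cases set $Y_j=0$. Then $\PP[Y_j=s]=x_{j,s}$, so $Y$ is admissible. Using $C$ in \eqref{eq:g} gives $\E g(u,Y)\ge h(u)$.

For (a), the expression minimized in \eqref{eq:h} is nonnegative, nondecreasing in $u$, and jointly convex. So $h$ is nonnegative, nondecreasing and convex. For submodularity, substitute $q=-w$ and write the expression as
\[
\Psi(u,w,\lambda)=g(u,-w)+B\lambda+\sum_j\big(\rho_j(-w_j)-\lambda\big)^+ .
\]
The first term is submodular by Lemma~\ref{lem:g}, and the second is linear. The map $(a,\lambda)\mapsto(a-\lambda)^+$ is submodular, as a convex function of a difference. Since $\rho_j(-w_j)$ is nondecreasing in $w_j$, each term of the sum is submodular in $(w_j,\lambda)$. Thus $\Psi$ is submodular in all its arguments jointly.

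Let $p=(w,\lambda)$ and $p'$ be minimizers for $u$ and $u'$. The domain $\{w\le0,\lambda\ge0\}$ is closed under $\vee$ and $\wedge$. Hence
\[
h(u\vee u')+h(u\wedge u')\le\Psi(u\vee u',p\vee p')+\Psi(u\wedge u',p\wedge p')\le h(u)+h(u').
\]

For (b), fix $q\ge0$ and $\lambda\ge0$. Monotonicity and the Lipschitz property give
\[
g(u,V_A^+)\le g(u,q)+\sum_{j\in A}(V_j-q_j)^+ .
\]
The sum has mean $\sum_{j\in A}\rho_j(q_j)\le B\lambda+\sum_{j\in W}(\rho_j(q_j)-\lambda)^+$. Now minimize over $q$ and $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Let $S(t)$ consist of the first $t$ probes, and define $\bar U^t,\bar V^t$ with $S(t)$ in place of $S$. By monotonicity and $g(0,0)=0$,
\[
g(U_S,V_S)\le g(\bar U,\bar V)=\sum_tI_t,\qquad I_t=g(\bar U^t,\bar V^t)-g(\bar U^{t-1},\bar V^{t-1}).
\]
Suppose that probe $t$ is an arm $j\in W$. Put
\[
a_t(s)=g(\bar U^{t-1},\bar V^{t-1}+s^+\one_j)-g(\bar U^{t-1},\bar V^{t-1})\ge0 .
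\]
Then $I_t=\max\{a_t(V_j),a_t(V'_j)\}\le a_t(V_j)+a_t(V'_j)$. Condition on the policy's randomness, its earlier observations, and the copies of those observations. This fixes $j$ and $a_t$, while $V_j$ and $V'_j$ still have the same law. So the conditional mean of $I_t$ is at most twice that of $a_t(V'_j)$.

We have $\bar U^{t-1}\le\bar U$ and $(V'_{S(t-1)})^+\le\bar V^{t-1}$, and the last two vectors vanish at $j$. By Lemma~\ref{lem:g}, for every outcome,
\[
a_t(V'_j)\le g\big(\bar U,(V'_{S(t)})^+\big)-g\big(\bar U,(V'_{S(t-1)})^+\big).
\]
The right side telescopes over the probes in $W$. Since $g\ge0$,
\[
\E\sum_{t:\text{ probe $t$ is in }W}I_t\le2\,\E g\big(\bar U,(V'_S)^+\big).
\]
The pair $(S,\bar U)$ is independent of $V'$, and $|S\cap W|\le B$. By Lemma~\ref{lem:h}(b), the right side is at most $2\,\E h(\bar U)$. Symmetrically, the probes in $L$ contribute at most $2\,\E\tilde h(\bar V)$.
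\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
For $p'\le p$ and any $z$, apply submodularity to $p$ and $p'\vee z$, and then use monotonicity. This gives
\begin{equation}\label{eq:dr}
F(p\vee z)-F(p)\le F(p'\vee z)-F(p').
\end{equation}
Let $\delta_t$ be the increase at greedy step $t$, and put $\delta=\sum_t\delta_t=\E F(Z_S^+)-F(0)$. With $Z'$ an independent copy of $Z$, define
\[
\nu_i=\E\big[F\big(Z_S^+\vee(Z'_i)^+\one_i\big)-F(Z_S^+)\big]\ge0 .
\]
If $i$ was not chosen before step $t$, then \eqref{eq:dr} bounds $\nu_i$ by the increase that $i$ offered at that step. Hence $\nu_i\le\delta_t$. Only $t-1$ coordinates were chosen before step $t$, so the $t$-th largest $\nu_i$ is at most $\delta_t$. The $b$ largest thus sum to at most $\delta$, and the $B$ largest to at most $r\delta$. Consequently $\sum_iy_i\nu_i\le r\delta$ whenever $y_i\in[0,1]$ and $\sum_iy_i\le B$. (With the estimates of Section~\ref{sec:time}, each bound on $\nu_i$ grows by at most $2\eta\delta_1/B$, so the sum is at most $(r+2\eta)\delta$.)

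Take $Z$ independent of $(Y^1,\dots,Y^\ell)$. Monotonicity and repeated use of \eqref{eq:dr} give
\[
F(Y^1\vee\dots\vee Y^\ell)\le F(Z_S^+)+\sum_{a=1}^\ell\sum_i\big[F(Z_S^+\vee Y^a_i\one_i)-F(Z_S^+)\big].
\]
By admissibility, the right side has mean at most $F(0)+(1+\ell r)\delta$.

It remains to bound both $F(0)$ and $\delta$ by $\E F(Z_S)$. The first bound is Jensen's inequality, since $\E Z_S=0$. The second follows from $F\ge0$ and
\[
F(Z_S^+)+F(Z_S\wedge0)\le F(Z_S)+F(0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matroid}]
Let $X$ be the weight vector and $\mu=\E X$. Take $L$ to be a maximum-weight basis for $\mu$, and $W$ its complement. Put $U_i=\mu_i-X_i$ and $V_j=X_j-\mu_j$, and define
\[
g(u,v)=\max_{A\text{ a basis}}\{\mu(A)-\mu(L)+u(L\setminus A)+v(A\setminus L)\}.
\]
Now $G(\pi)=\E g(U_S,V_S)$ exactly, so the factor $4d$ of Lemma~\ref{lem:red} disappears.

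Let $\Phi(x)$ be the maximum weight of a basis under $x$. For $x\ge0$, the matroid greedy algorithm gives
\[
\Phi(x)=\int_0^\infty\operatorname{rank}\{m:x_m>t\}\,dt,
\]
which is submodular because the rank is. Adding a constant to all weights changes $\Phi$ by a constant, so $\Phi$ is submodular everywhere. The function $g(u,-w)$ differs from $\Phi(\mu-(u,w))$ by an affine function. Thus Lemma~\ref{lem:g} holds; its other claims are immediate.

The remaining proofs apply with bases in place of simple assignments. The linear program for $h$ is now over the base polytope, and the ellipsoid method solves it in polynomial time. The constant is $660/4=165$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:low}

Below, the \emph{current value} of a reward is its realization if its arm has been probed, and its mean otherwise. Under every policy, the expected current value equals the mean. All permitted moving costs are zero. To read an instance in the pair-specific model, give forbidden pairs reward zero.

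\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $n=B/2$ and $p=1/n\le1/2$. There are $n$ plays. Each has its own incumbent arm and its own $n$ challenger arms. An incumbent pays $1/3$ with probability $p$, and $1$ otherwise. A challenger pays $2/3$ with probability $p$, and $0$ otherwise.

The mean of an incumbent is at least $2/3$, and that of a challenger is at most $1/3$. So a play earns the current value of its incumbent, plus $1/3$ exactly when the incumbent has been seen low and one of its challengers has been seen high.

Probe all incumbents, and then the challengers of one low incumbent if there is one. This uses at most $B$ probes and gains at least $(1-1/e)^2/3>1/8$. In a single batch, each probed challenger contributes at most $p^2/3$. So $N$ probes gain at most $4N/(3B^2)\le(11N/B^2)\Delta_B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sse}]
\emph{From graphs to instances.} Take a bipartite multigraph of maximum degree at most $d$. Each vertex is an arm with $D_m=d$. Each edge is a play that may use only its two endpoints. The fare is uniform on $\{1/3,1\}$ for a left arm, and uniform on $\{0,2/3\}$ for a right arm. In the pair-specific model, draw these fares independently for each incident play.

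Resources never bind. A play earns the current value at its left end, plus $1/3$ exactly when the left end has been seen low and the right end has been seen high. Let $\mathrm{edges}(A)$ count the edges inside a vertex set $A$. A single batch $A$ has gain $\mathrm{edges}(A)/12$. An adaptive policy with probed set $S$ has gain at most $\E\,\mathrm{edges}(S)/3$.

\emph{The hard problem.} View a weighted graph $H$ as a symmetric distribution on pairs of vertices, with marginal $\mu$. Theorem 3.5 of \cite{rst}, with its parameter $\varepsilon$ fixed to a small constant, gives the following. There is $\beta\in(0,1]$ such that, for all integers $Q$ and all $\gamma>0$, it is NP-hard under the hypothesis to distinguish these cases:
\begin{itemize}
\item Yes: some set $A$ has $\mu(A)=1/Q$ and $H(A\times A)\ge1/(2Q)$.
\item No: every set $A$ has $H(A\times A)\le\mu(A)^{1+\beta}+\gamma$.
\end{itemize}
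Here we have bounded the Gaussian noise stability in that theorem by $\mu(A)^{2/(1+\varrho)}$, where $\varrho=1-\varepsilon/2$, using hypercontractivity. We take $Q=\lceil d^{10/\beta}\rceil$ and $\gamma=1/(Qd)$.

\emph{Reducing the degree.} Let $H$ have $n$ vertices, where we may assume that $n$ is large. Put $\Lambda=\lfloor d/100\rfloor$ and $B=4n$. Give each vertex $i$ exactly $\lceil Qn\mu(i)\rceil$ copies on each side of a bipartite graph.

Draw $\Lambda Qn$ edges independently. For each, sample $(i,j)\sim H$ and join a uniform left copy of $i$ to a uniform right copy of $j$. A given edge meets a given copy with probability at most $1/(Qn)$. Finally, delete all edges that meet a vertex of degree above $d$. Conditional on its endpoints, an edge is deleted with probability at most $2\Lambda/d\le1/50$, by Markov's inequality.

\emph{Yes case.} The set $A$ has at most $2n$ copies on each side, so at most $B$ in all. The number of sampled edges among them is binomial with mean $a\ge\Lambda n/2$. It is at least $3a/4$ with probability $1-o(1)$. With probability at least $0.92$, at most $a/4$ of these edges are deleted. So with probability at least $0.9$, some single batch has gain at least $\Lambda n/48$.

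\emph{No case.} Fix a set $X$ of $\kappa B$ copies, and put $\theta=1/d^2$ and $x=4\kappa/Q$. Let $A$ contain the vertices of $H$ that have more than a fraction $\theta$ of their copies in $X$ on at least one side. Then $\mu(A)\le x/\theta$.

Consider one sampled edge, arising from $(i,j)$. The probability that it lies inside $X$ and $i\notin A$ is at most $\theta\,\PP[\text{its right end is in }X]$. The symmetric bound holds for $j\notin A$, and the two bounds sum to at most $\theta x$. The expected number of sampled edges inside $X$ is therefore at most
\[
\Lambda Qn\big(\theta x+(x/\theta)^{1+\beta}+\gamma\big)
\le\Lambda n\Big(\frac4d+\frac{(4d^3)^2}{d^{10}}+\frac1d\Big)\le n .
\]
Put $z=8\kappa n\log_2(3Q)$. Since $z\ge6n$, a Chernoff bound gives $\PP[\mathrm{edges}(X)>z]\le2^{-z}$. There are at most
\[
\binom{2(Q+1)n}{4\kappa n}\le(3Q)^{4\kappa n}=2^{z/2}
\]
choices of $X$. So with probability $1-o(1)$, no set of at most $\kappa B$ copies contains more than $z$ edges. Note that $z=O(\kappa n\ln d)$, with an absolute constant.

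\emph{Distinguishing the cases.} Suppose that a policy as in the theorem exists. In the Yes case, with probability at least $0.9$ over the graph, its probed set satisfies
\[
\E\,\mathrm{edges}(S)\ge3C_0\frac{\kappa\ln d}{d}\cdot\frac{\Lambda n}{48}\ge2z,
\]
provided that $C_0$ is large enough. Since $\mathrm{edges}(S)\le\Lambda Qn$, we have $\mathrm{edges}(S)>z$ with probability at least $1/(\Lambda Q)$. Simulate the policy $10\Lambda Q$ times on independently sampled fares, and accept if this ever happens. This is a polynomial-time test with bounded error, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Take a complete $n$-ary tree whose leaves have depth $B$. Every node is a play, and each of the $M$ internal nodes is also an arm with one unit of resource. Arm $x$ pays $1$ to play $x$, except that the root pays $1/2$ to its own play. Arm $x$ pays an independent $\mathrm{Bernoulli}(1/n)$ reward to each child of $x$. All other rewards are zero.

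Giving each arm its own play earns $M-1/2$. Every current value below $1$ is at most $1/2$, so a better assignment must earn $1$ at every arm. The root must then take a child whose reward has been seen to be $1$. The arm of that child has lost its own play, so it must do the same, and so on down to a leaf. Conversely, such a path gives payoff $M$. The gain is therefore half the probability of observing a root-to-leaf path of ones.

Following observed ones down from the root takes at most $B$ probes. It succeeds with probability at least $(1-1/e)^B$.

Now consider a policy with fewer than $B$ batches. A successful path has $B$ probed arms, so one of its non-root arms $y$ is probed no later than its parent. The event that $y$ is probed, and that its parent was not probed in an earlier batch, is independent of $R_{\mathrm{parent}(y),y}$. A union bound shows that the probability of success is at most $\sum_y\PP[y\text{ is probed}]/n\le N/n$.
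\end{proof}

\section{Proof for the Online Case}\label{app:on}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
The bounds on time and probes follow from Theorem~\ref{thm:amp}. The first $M$ slots contribute regret at most $KM$.

Fix $t>M$ and put $N_t=\lfloor(t-1)/M\rfloor$. Let $\theta_t$ be the sum, over the arms, of the total variation distances between the true and empirical distributions. If an arm has probabilities $p_1,\dots,p_\sigma$, its expected distance is at most $\frac12\sum_a\sqrt{p_a/N_t}\le\frac12\sqrt{\sigma/N_t}$. Hence $\E\theta_t\le\frac M2\sqrt{\sigma/N_t}$.

Condition on the samples. The two product distributions are within total variation distance $\theta_t$. For any policy, including its final assignment rule, the expected payoffs under them thus differ by at most $2K\theta_t$. Under the empirical distribution the optimal gain is at most $K$, so Theorem~\ref{thm:amp} puts the learner at most $K/T$ below every policy with $B$ probes. Applying the total variation bound to the learner and to the true optimal policy, the regret in slot $t$ is at most
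\[
K/T+4K\,\E\theta_t\le K/T+2KM\sqrt{\sigma/N_t}.
\]
Finally, $\sum_{t=M+1}^TN_t^{-1/2}\le M\sum_{1\le a\le T/M}a^{-1/2}\le2\sqrt{MT}$, which gives the stated bound.
\end{proof}

\end{document}
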